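# Model predictive control under unbounded disturbances without incremental stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köhler and Zeilinger showed that penalizing the initial state constraint in model predictive control (MPC) yields input-to-state stability (ISS) under unbounded disturbances and hard input constraints, provided the plant is incrementally ISS in open loop. We remove this requirement. For a continuous plant with standard terminal ingredients, we construct a static MPC law with unchanged horizon that achieves ISS whenever any causal controller with admissible inputs does. The design uses an ISS control Lyapunov function. From nominally feasible states and without disturbances, it meets the nominal performance bound with no loss and violates the state constraints by at most a chosen tolerance $\nu$. Under quadratic bounds and Lipschitz conditions, the $\nu$-dependent cost of a disturbance $w$ drops from order $\|w\|^2/\nu^2$ to order $\log(\|w\|/\nu)$. An example shows that this logarithm is unavoidable for static feedbacks with a comparable constraint guarantee.

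## 1 Introduction

The stability and performance guarantees of model predictive control (MPC) hold on the feasible set of an optimization problem [1]. A large disturbance can move the state out of this set, and for nonlinear systems even arbitrarily small disturbances can prevent convergence [2]. We ask for which plants a nominal MPC can be modified to tolerate disturbances of any size while keeping its input constraints, its horizon, and its performance bound. We show that the only requirement is the obvious one: some controller with admissible inputs must achieve robust stability.

*Related work:* Soft state and terminal constraints enlarge the feasible set [3], [4], and exact penalties can preserve the nominal solution [5]. For nonlinear systems, the resulting guarantees are regional, as are results on inherent robustness [6]. Predictive control barrier functions recover a tightened feasible set from a bounded domain [7]. Stochastic formulations such as [8] admit unbounded noise under probabilistic assumptions.

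The closest work is that of Köhler and Zeilinger [9], on which we build. They optimize over the nominal initial state, as in tube MPC [10], and penalize its deviation from the measurement with an incremental Lyapunov function weighted by $\lambda>0$. They prove input-to-state stability (ISS) and, under quadratic bounds, estimates on constraint violation and performance [9, Thms. 1–3]. These results require open-loop incremental ISS. Their extensions to other plants either exclude disturbances or soften the input constraints [9, App. A.2–A.3]. Their performance bound also loses a factor $1+O(1/\lambda)$ without disturbances, and its disturbance term grows linearly in $\lambda$.

We also use a backup feedback. Combining local and global controllers is a classical idea [11], [12], which has been applied to MPC [13]. However, simply switching to a backup outside the nominal feasible set need not give ISS (Sec. 5.2).

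*Contribution:* We weight the initial state penalty by the exponential of the predicted cost, so that the decrease of this cost replaces contraction of the plant. Under the regularity and terminal conditions of [9], we establish:

- ISS with hard input constraints and a continuous ISS Lyapunov function, under a condition that is necessary for any causal controller to achieve ISS (Thm. 1);
- a bound on the constraint violation whose gains do not depend on the tolerance $\nu$ (Thm. 2);
- the nominal performance bound without a loss factor, and a disturbance term that is only logarithmic in $1/\nu$ under additional quadratic and Lipschitz conditions (Thm. 3);
- a matching lower bound, on one example, for static feedbacks with the same type of constraint guarantee (Thm. 4).

*Outline:* Section 2 states the problem, Section 3 the controller, and Section 4 its guarantees. Section 5 contains two analytical examples, including the lower bound. Appendix A constructs the penalty, Appendix B proves necessity, and Appendix C removes the tolerance by storing one scalar.

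*Notation:* The closed Euclidean ball of radius $r$ about the origin is $\mathbb B(r)$, and $\|x\|_{\mathcal A}$ is the distance from $x$ to a set $\mathcal A$. We write $\|x\|_Q^2=x^\top Qx$ and $\log_+t=\log_2\max\{1,t\}$. The integers in $[a,b]$ form $\mathbb I_{[a,b]}$. The classes $\mathcal K$, $\mathcal K_\infty$, $\mathcal{KL}$ have their usual meaning. A maximum over an empty set is zero.

## 2 Problem setup

The plant is

$$x(k+1)=f(x(k),u(k))+w(k),\qquad x(0)=x_0,\tag{1}$$

with $x(k),w(k)\in\mathbb R^n$ and the hard constraint $u(k)\in\mathbb U\subseteq\mathbb R^m$. The state should remain close to a set $\mathbb X$, and performance is measured by a stage cost $\ell$. No bound on $w$ is assumed.

**Assumption 1** (Regularity conditions). The functions $f,\ell$ are continuous and vanish at $(0,0)$, and $\ell(x,u)\ge\alpha_\ell(\|x\|+\|u\|)$ for some $\alpha_\ell\in\mathcal K_\infty$. The set $\mathbb U$ is compact, $\mathbb X$ is closed, and both contain the origin in their interior.

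**Definition 1** (ISS [14]). A *causal controller* selects $u(k)\in\mathbb U$ as a function of $k$ and $x(0),\dots,x(k)$. It renders (1) ISS if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that, for all $x_0$, $w$, and $k$,

$$\|x(k)\|\le\beta(\|x_0\|,k)+\gamma\big(\max_{j<k}\|w(j)\|\big).$$

*Nominal MPC:* Let $x_{\mathbf u}(k,x)$ be the undisturbed prediction from $x$ under $\mathbf u\in\mathbb U^N$, where $N\ge1$. Given a continuous terminal penalty $V_{\rm f}\ge0$ and a closed terminal set $\mathbb X_{\rm f}\subseteq\mathbb X$, define

$$\mathcal J_N(x,\mathbf u)=\sum_{k=0}^{N-1}\ell(x_{\mathbf u}(k,x),\mathbf u_k)+V_{\rm f}(x_{\mathbf u}(N,x)).$$

A pair $(x,\mathbf u)$ is *feasible* if $x_{\mathbf u}(k,x)\in\mathbb X$ for $k\in\mathbb I_{[0,N-1]}$ and $x_{\mathbf u}(N,x)\in\mathbb X_{\rm f}$. The nominal problem is

$$V_{\rm nom}(x)=\min\{\mathcal J_N(x,\mathbf u):(x,\mathbf u)\text{ feasible}\}.\tag{2}$$

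Its feasible set is $\mathbb X_N\subseteq\mathbb X$. We fix a minimizer $\mathbf u^*(x)$ and set $\pi_{\rm nom}(x)=\mathbf u_0^*(x)$.

**Assumption 2** (Terminal ingredients). The set $\mathbb X_N$ is compact and $0\in\operatorname{int}\mathbb X_{\rm f}$. There are $k_{\rm f}:\mathbb X_{\rm f}\to\mathbb U$ and $\alpha_{\rm f}\in\mathcal K_\infty$ such that every $x\in\mathbb X_{\rm f}$, with $x^+=f(x,k_{\rm f}(x))$, satisfies

$$x^+\in\mathbb X_{\rm f},\qquad V_{\rm f}(x^+)+\ell(x,k_{\rm f}(x))\le V_{\rm f}(x)\le\alpha_{\rm f}(\|x\|).$$

**Lemma 1** ([1, Sec. 2.4.2]). *Let Assumptions 1 and 2 hold. Then $\mathbb X_{\rm f}\subseteq\mathbb X_N$, and there is $\alpha_2\in\mathcal K_\infty$ such that every $x\in\mathbb X_N$, with $x^+=f(x,\pi_{\rm nom}(x))$, satisfies $x^+\in\mathbb X_N$ and*

$$\alpha_\ell(\|x\|)\le V_{\rm nom}(x)\le\alpha_2(\|x\|),\qquad V_{\rm nom}(x^+)\le V_{\rm nom}(x)-\ell(x,\pi_{\rm nom}(x)).\tag{3}$$

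Thus the undisturbed nominal MPC has total cost at most $V_{\rm nom}(x_0)$. This is the bound we wish to keep.

## 3 Proposed formulation

Assumptions 1 and 2 are those of [9]. We replace the incremental stability assumed there by the following condition.

**Assumption 3** (Input-to-state stabilizability). There are a continuous function $W$, a possibly discontinuous feedback $\kappa:\mathbb R^n\to\mathbb U$, a constant $\rho\in(0,1)$, and $\underline\alpha,\overline\alpha,\sigma_W\in\mathcal K_\infty$ such that, for all $x,w\in\mathbb R^n$,

$$\underline\alpha(\|x\|)\le W(x)\le\overline\alpha(\|x\|),\qquad W(f(x,\kappa(x))+w)\le\max\{\rho W(x),\sigma_W(\|w\|)\}.\tag{4}$$

Fix $\bar V>\sup_{\mathbb X_N}V_{\rm nom}$. The next lemma, proved in Appendix A, supplies a distance function $\varphi$. It allows trajectories to separate at an arbitrary rate $L$.

**Lemma 2.** *Let Assumptions 1–3 hold. After a rescaling of $W$ that preserves Assumption 3, there are $r>0$ with $\mathbb B(2r)\subseteq\mathbb X_{\rm f}$, $L\ge1$, and $\varphi\in\mathcal K_\infty$ with the following properties. For all $x\in\mathbb R^n$, $\bar x\in\mathbb X_N$, $u\in\mathbb U$, and $\Delta=\|x-\bar x\|$,*

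$$\ell(x,u)\le(1-\rho)W(x)\quad\text{if }\|x\|\ge r,\tag{5a}$$

$$V_{\rm nom}(x)<V_{\rm nom}(\bar x)+\varphi(\Delta)\quad\text{if }x,\bar x\in\mathbb B(2r),\ \Delta>0,\tag{5b}$$

$$\ell(x,u)\le\ell(\bar x,u)+(1-\rho)\varphi(\Delta)\quad\text{if }\Delta\le r,\tag{5c}$$

$$\bar V+W(x)<\varphi(\Delta)\quad\text{if }\Delta\ge r,\tag{5d}$$

$$\varphi(2\|f(x,u)-f(\bar x,u)\|)\le L\varphi(\Delta)\quad\text{if }\Delta\le r.\tag{5e}$$

From now on, (4) refers to the rescaled function. Set

$$a=\frac{\ln(L/\rho)}{\alpha_\ell(r)},\qquad \sigma(s)=\max\{\sigma_W(s),e^{a\bar V}\varphi(2s)\}.$$

The tolerance $\nu>0$ enters only through the penalty

$$p(d)=d+\bar V\log_+(d/\mu),\qquad\mu=\varphi(\nu)/2,$$

which belongs to $\mathcal K_\infty$. At the measured state $x$, we solve

$$V_{\rm plan}(x)=\min_{(\bar x,\mathbf u)\text{ feasible}}\ \mathcal J_N(\bar x,\mathbf u)+p\Big(e^{a\mathcal J_N(\bar x,\mathbf u)}\varphi(\|x-\bar x\|)\Big)\tag{6}$$

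and compare the result with the value assigned to the backup:

$$V_\nu(x)=\min\{V_{\rm plan}(x),\ \bar V+p(W(x))\}.\tag{7}$$

The feasible pairs form a nonempty compact set independent of $x$, so (6) always has a minimizer. Its objective increases with $\mathcal J_N$, so we may take $\mathbf u=\mathbf u^*(\bar x)$. The control law is $\pi_\nu(x)=\pi_{\rm nom}(\bar x)$ if the first entry of (7) is minimal, and $\pi_\nu(x)=\kappa(x)$ otherwise. In both cases $\pi_\nu(x)\in\mathbb U$. The closed loop is

$$x(k+1)=f(x(k),\pi_\nu(x(k)))+w(k).\tag{8}$$

The mechanism is as follows. Away from the origin, the predicted cost falls by at least $\alpha_\ell(r)$ per step, so the exponential weight shrinks faster than the deviation can grow. Near the origin, the penalty is exact and there is no deviation to propagate.

**Remark 1** (Implementation). Problem (6) has the same horizon, variables, and constraints as the problem in [9]. It requires a known pair $(W,\kappa)$ in place of an incremental Lyapunov function. Unlike the problem in [9], it is generally nonconvex even for linear plants. Our analysis assumes global minimizers, and the constants in Lemma 2 may be conservative.

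## 4 Closed-loop theoretical analysis

Lemmas 3 and 4 describe the minimizers and their successors. We then derive ISS, the constraint bound, and the performance bound.

### 4.1 Weighted projection

As in [9, Lemma 2], we eliminate the input sequence. A *candidate* at $x$ is a triple $(J,d,u)$ of one of two types:

- a *plan* $\big(V_{\rm nom}(\bar x),\ e^{aV_{\rm nom}(\bar x)}\varphi(\|x-\bar x\|),\ \pi_{\rm nom}(\bar x)\big)$ with $\bar x\in\mathbb X_N$;
- the *backup* $(\bar V,W(x),\kappa(x))$.

Every candidate has $0\le J\le\bar V$, and $V_\nu(x)$ is the minimum of $J+p(d)$ over the candidates. Taking $\bar x=x$, or a nearest point of $\mathbb X_N$, gives

$$V_\nu\le V_{\rm nom}\ \text{ on }\mathbb X_N,\qquad V_\nu(x)\le\bar V+p(\sigma(\|x\|_{\mathbb X_N}))\ \text{ on }\mathbb R^n.\tag{9}$$

A candidate is *dominated* if another has strictly smaller $J+d$ and no larger $d$. Since $p(d)-d$ is nondecreasing, minimizers are undominated.

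**Lemma 3.** *Let Assumptions 1–3 hold. If the backup is undominated at $x$, then $x\notin\mathbb X_N$. An undominated plan satisfies $\|x-\bar x\|<r$, and $\bar x=x$ whenever $\min\{\|x\|,\|\bar x\|\}\le r$. In particular, $V_\nu=V_{\rm nom}$ and $\pi_\nu=\pi_{\rm nom}$ on $\mathbb B(r)$.*

**Proof.** If $x\in\mathbb X_N$, the plan $\bar x=x$ has $d=0$ and $J<\bar V$, so it dominates the backup. By (5d), the backup dominates any plan with $\|x-\bar x\|\ge r$. Finally, suppose $0<\|x-\bar x\|<r$ and one of the two points lies in $\mathbb B(r)$. Then both lie in $\mathbb B(2r)$, and by (5b) the plan starting at $x$ dominates. □

**Lemma 4.** *Let Assumptions 1–3 hold, let $(J,d,u)$ be undominated at $x$, and let $w\in\mathbb R^n$. Some candidate $(J^+,d^+,u^+)$ at $x^+=f(x,u)+w$ satisfies*

$$J^+\le J,\qquad J^+\le J-\ell(x,u)+(1-\rho)d,\qquad d^+\le\max\{\rho d,\sigma(\|w\|)\}.\tag{10}$$

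**Proof.** For the backup, use the backup again. Lemma 3 gives $\|x\|>r$, so (10) follows from (5a) and (4).

For a plan, use the plan starting at $\bar x^+=f(\bar x,u)$. By (3), $J^+\le J-\ell(\bar x,u)$. Since $\Delta=\|x-\bar x\|<r$ and $\varphi(\Delta)\le d$, (5c) gives the first two inequalities. Moreover,

$$\|x^+-\bar x^+\|\le\max\{2\|f(x,u)-f(\bar x,u)\|,\ 2\|w\|\},$$

and hence (5e) gives

$$d^+\le\max\{Le^{aJ^+}\varphi(\Delta),\ \sigma(\|w\|)\}.$$

If $\Delta=0$, the first entry vanishes. Otherwise $\|\bar x\|>r$ by Lemma 3, so $J^+\le J-\alpha_\ell(r)$. The choice of $a$ then yields $Le^{aJ^+}\le\rho e^{aJ}$. □

### 4.2 Input-to-state stability

Our main result shows that the design covers every plant for which ISS is achievable.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) Assumption 3 holds if and only if some causal controller renders (1) ISS.*

*(b) In that case, the closed loop (8) is ISS for every $\nu>0$. The function $V_\nu$ is continuous and satisfies, for all $x,w\in\mathbb R^n$ and $u=\pi_\nu(x)$,*

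$$\alpha_\ell(\|x\|)\le V_\nu(x)\le p(\varphi(\|x\|)),\tag{11a}$$

$$V_\nu(f(x,u)+w)\le V_\nu(x)-\ell(x,u)+p(\sigma(\|w\|)).\tag{11b}$$

**Proof.** Suppose first that Assumption 3 holds.

**Part I:** Apply Lemma 4 to the minimizer $(J,d,u)$. Monotonicity of $p$ gives

$$V_\nu(x^+)\le J^++\max\{p(\rho d),\ p(\sigma(\|w\|))\}.\tag{12}$$

Since $p(\rho d)\le p(d)-(1-\rho)d$, (10) implies $J^++p(\rho d)\le V_\nu(x)-\ell(x,u)$. Bounding the maximum in (12) by the sum proves (11b).

**Part II:** The lower bound in (11a) follows from (11b) with $w=0$ and $V_\nu\ge0$. The plan $\bar x=0$ gives the upper bound. Problem (6) minimizes a jointly continuous function over a fixed compact set, so $V_{\rm plan}$ and $V_\nu$ are continuous.

**Part III:** A function with $\mathcal K_\infty$ lower and upper bounds, whose increment is at most $-\alpha(\|x\|)+\tilde\alpha(\|w\|)$ with $\alpha,\tilde\alpha\in\mathcal K_\infty$, certifies ISS [14, Lemma 3.5]. This remains true for discontinuous dynamics [15]. Hence (11) proves (b) and one direction of (a). The other direction is Lemma 5 in Appendix B. □

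An incrementally ISS plant is ISS under $u=0$. Theorem 1 therefore covers every plant covered by [9, Thm. 1]. Section 5.1 shows that the inclusion is strict.

### 4.3 Constraint satisfaction

The next bound holds pointwise in time and needs no quadratic estimates.

**Theorem 2.** *Let Assumptions 1–3 hold. There is $\beta_{\mathbb X}\in\mathcal{KL}$, independent of $\nu$, such that every trajectory of (8) satisfies*

$$\|x(k)\|_{\mathbb X}\le\|x(k)\|_{\mathbb X_N}\le\max\Big\{\nu,\ \beta_{\mathbb X}(\|x_0\|_{\mathbb X_N},k),\ \max_{j<k}\beta_{\mathbb X}(\|w(j)\|,k-1-j)\Big\}.\tag{13}$$

**Proof.** Define $D(x)=p^{-1}(\max\{0,V_\nu(x)-\bar V\})$. Let $(J,d,u)$ be the minimizer at $x$ and abbreviate $D=D(x)$. Then $V_\nu(x)\le\bar V+p(D)$, and $J\le\bar V$ implies $D\le d$.

**Part I:** The function

$$H(t)=p(t)-p(\rho t)=(1-\rho)t+\bar V\min\{\log_+(t/\mu),\ \log_2(1/\rho)\}$$

is nondecreasing. Using $J^+\le J$, we obtain

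$$J^++p(\rho d)\le V_\nu(x)-H(d)\le\bar V+p(D)-H(D)=\bar V+p(\rho D).$$

Together with (12) and $J^+\le\bar V$, this gives

$$D(x^+)\le\max\{\rho D(x),\sigma(\|w\|)\}.\tag{14}$$

**Part II:** If the minimizer is a plan, then

$$p(d)\le\bar V+p(D)\le p(2\max\{D,\mu\}),$$

because $p(2t)\ge p(t)+\bar V$ for $t\ge\mu$. Thus $\varphi(\|x-\bar x\|)\le d\le\max\{2D,\varphi(\nu)\}$.

If the minimizer is the backup, then $D=W(x)\ge\underline\alpha(r)$ and $\|x\|_{\mathbb X_N}\le\|x\|\le\underline\alpha^{-1}(D)$.

In both cases $\|x\|_{\mathbb X_N}\le\max\{\nu,\xi(D)\}$, where $\xi\in\mathcal K_\infty$ is given by

$$\xi(t)=\max\big\{\varphi^{-1}(2t),\ \min\{1,t/\underline\alpha(r)\}\,\underline\alpha^{-1}(t)\big\}.\tag{15}$$

**Part III:** By (9), $D(x_0)\le\sigma(\|x_0\|_{\mathbb X_N})$. Iterating (14) proves (13) with $\beta_{\mathbb X}(s,k)=\xi(\rho^k\sigma(s))$. □

In particular, the violation never exceeds $\nu$ if $x_0\in\mathbb X_N$ and $w\equiv0$.

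### 4.4 Performance analysis

To compare rates with [9], we specialize the assumptions.

**Assumption 4** (Quadratic bounds and Lipschitz continuity).

a) $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R$ positive definite.

b) The functions $\underline\alpha,\overline\alpha,\sigma_W$ are multiples of $s^2$.

c) On bounded sets, $f(\cdot,u)$ is Lipschitz uniformly in $u\in\mathbb U$.

d) On bounded sets, $\sqrt{V_{\rm f}}$ is Lipschitz.

Conditions a)–c) follow from the hypotheses of [9, Thms. 2–3], with $\kappa=0$ and $W=V_\delta(\cdot,0)$, where $V_\delta$ is the incremental Lyapunov function used there. Condition d) is additional, and it holds for every quadratic terminal penalty. Condition b) can be met whenever some causal controller achieves exponential ISS with a linear gain (Lemma 5).

Under Assumption 4, Appendix A shows that $\sqrt{V_{\rm nom}}$ is Lipschitz on $\mathbb B(2r)$. It also shows that Lemma 2 holds with a constant rescaling of $W$ and $\varphi(s)=K(s+s^2)$. We make these choices whenever Assumption 4 is invoked.

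Below, $C\ge1$ denotes constants independent of $\nu,x_0,w,T$, which may increase from line to line. Write

$$S_T=\sum_{k=0}^{T-1}\ell(x(k),u(k)),\qquad E_T=\sum_{k=0}^{T-1}\|w(k)\|^2.$$

**Theorem 3.** *Let Assumptions 1–3 hold. For all $\nu>0$, $x_0$, $w$, and $T$, the closed loop (8) satisfies*

$$S_T\le V_\nu(x_0)+\sum_{k=0}^{T-1}p(\sigma(\|w(k)\|)).\tag{16}$$

*If Assumption 4 also holds, then*

$$\sqrt{S_T}\le\Big(V_\nu(x_0)+C\sum_{k=0}^{T-1}\log_+\frac{C\|w(k)\|}{\nu}\Big)^{1/2}+C\sqrt{E_T}.\tag{17}$$

*For $x_0\in\mathbb X_N$, both bounds hold with $V_{\rm nom}(x_0)$ in place of $V_\nu(x_0)$.*

**Proof.** Summing (11b) gives (16), and the last claim follows from (9). It remains to prove (17).

**Part I:** We have $\sigma(s)\le C(s+s^2)$ and $(s+s^2)/(\nu+\nu^2)\le\max\{s/\nu,s^2/\nu^2\}$. Therefore

$$p(\sigma(s))\le C(s+s^2)+C\log_+(Cs/\nu).\tag{18}$$

**Part II:** We claim that

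$$V_\nu(x^+)\le V_\nu(x)-\ell(x,u)+C\|x\|\|w\|+C\|w\|^2+C\log_+(C\|w\|/\nu).\tag{19}$$

Choose $r'\in(0,r]$ with $\alpha_2(r')\le\alpha_\ell(r)$. If $\|x\|>r'$ or $\|w\|>r$, then $\|w\|\le\|x\|\|w\|/r'+\|w\|^2/r$. In this case (19) follows from (11b) and (18).

Otherwise, Lemma 3 gives $u=\pi_{\rm nom}(x)$ and $V_\nu(x)=V_{\rm nom}(x)$. By (3), the point $z=f(x,u)$ lies in $\mathbb B(r)$, so $x^+\in\mathbb B(2r)$. Hence

$$V_\nu(x^+)\le V_{\rm nom}(x^+)\le\big(\sqrt{V_{\rm nom}(z)}+C\|w\|\big)^2.$$

Expanding the square and using $V_{\rm nom}(z)\le V_{\rm nom}(x)-\ell(x,u)\le C\|x\|^2$ proves (19).

**Part III:** Let $A$ be the expression under the first square root on the right of (17). Summing (19) and applying the Cauchy–Schwarz inequality gives

$$S_T\le A+C\sqrt{S_TE_T}+CE_T.$$

Solving this quadratic inequality for $\sqrt{S_T}$ yields (17). □

**Corollary 1.** *Let Assumptions 1–4 hold. For all $\nu\in(0,1]$, $x_0$, $w$, and $T$, the closed loop (8) satisfies*

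$$\sum_{k=0}^{T-1}\|x(k)\|_{\mathbb X}^2\le C\big(\|x_0\|_{\mathbb X_N}^2+\nu^2+E_T\big).\tag{20}$$

**Proof.** Put $s_0=\|x_0\|_{\mathbb X_N}$. By (15), $\xi(t)\le C\min\{t,\sqrt t\}$. Treating $s\le1$ and $s>1$ separately gives $\beta_{\mathbb X}(s,k)\le C\rho^{k/2}s$.

Each step with $x(k)\notin\mathbb X$ costs at least $\alpha_\ell(r)$. Squaring (13) and summing over these steps bounds the left side of (20) by

$$\nu^2S_T/\alpha_\ell(r)+C(s_0^2+E_T).$$

Finally, (9), (17), (18), and $\log_+t\le t^2$ give $\nu^2S_T\le C(\nu^2+s_0^2+E_T)$. □

Inequality (20) has the form of [9, Thm. 2] with $\lambda=\nu^{-2}$. For this weight and $x_0\in\mathbb X_N$, the guarantee of [9, Thm. 3] reads

$$S_T\le(1+C\nu^2)\big(V_{\rm nom}(x_0)+C\nu^{-2}E_T\big).$$

Up to constants, this follows from (17) by $\log_+t\le t^2$ and Young's inequality. The bound (17) is stronger in three respects. It gives $S_T\le V_{\rm nom}(x_0)$ for $w\equiv0$ at every tolerance. Disturbances smaller than $\nu/C$ contribute no $\nu$-dependent term. For larger ones, the $\nu$-dependent term is logarithmic in $\|w\|/\nu$ instead of quadratic.

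## 5 Analytical examples

### 5.1 An open-loop unstable system

Consider $f(x,u)=2x+(1+|x|)u$ with $\mathbb U=[-2,2]$, $\mathbb X=\mathbb X_{\rm f}=[-1,1]$, and $\ell(x,u)=x^2+u^2$. The admissible feedback $\kappa(x)=k_{\rm f}(x)=-2x/(1+|x|)$ gives $x^+=w$. Thus Assumptions 1–4 hold with $W(x)=x^2$ and $V_{\rm f}(x)=5x^2$, and all the results above apply.

The plant is not incrementally stable, and no feedback with values in $\mathbb U$ can make it so. Indeed, the trajectory from $z(0)=1$ under $u\equiv2$ obeys $z^+=4z+2$, whereas $f(x,u)\le4\max\{x,0\}+2$ for all $u\in\mathbb U$. Every admissible undisturbed trajectory from $x(0)=0$ therefore satisfies $z(k)-x(k)\ge4^k$.

### 5.2 Limits of static feedback

We now show that neither the tolerance nor the logarithm in (17) can be removed for static feedback. The example refines the mechanism of [2], in which small disturbances repeatedly force a constrained controller to postpone progress.

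Let $x=(y,b,c)\in\mathbb R^3$ and

$$f(x,u)=\big(h(y)+b+u,\ c/8,\ g(b,c)/8\big),\tag{21}$$

$$h(y)=\min\{y/2,\max\{1,3-y/2\}\},\qquad g(b,c)=\frac{c^2}{\max\{|b|,|c|\}},\qquad g(0,0)=0.$$

Take $\ell(x,u)=\|x\|^2+u^2$, $N=2$, and

$$\mathbb U=[-\tfrac12,3],\qquad\mathbb X=\big([-\tfrac12,\tfrac12]\cup[3,5]\big)\times[-1,1]^2.$$

The function $h$ is $\frac12$-Lipschitz, and $g$ has Lipschitz constants $1$ in $b$ and $2$ in $c$. Hence $f(\cdot,u)$ contracts the norm $\|x\|_*=|y|+4|b|+4|c|$ by a factor $\frac12$. Choose

$$V_{\rm f}(x)=\tfrac43\|x\|_*^2,\qquad\mathbb X_{\rm f}=\{\|x\|_*\le\tfrac12\},\qquad W(x)=\|x\|_*^2,\qquad k_{\rm f}=\kappa=0.$$

Then Assumptions 1–4 hold. So do the hypotheses of [9, Thms. 1–3], with $V_\delta(x,z)=\|x-z\|_*^2$.

**Theorem 4.** *Consider (21), and let $\Gamma\ge1$ and $\nu\ge0$. Let $\pi:\mathbb R^3\to\mathbb U$ be any static feedback whose undisturbed trajectories satisfy*

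$$\|x(k)\|_{\mathbb X}\le\Gamma(\|x_0\|_{\mathbb X_N}+\nu)\quad\text{for all }x_0\text{ and }k.\tag{22}$$

*Let $s\in(0,1/8]$ and an integer $M\ge1$ satisfy $(16\Gamma)^M\nu\le s$. Then, from $x_0=(3,0,0)\in\mathbb X_N$, some disturbance with $\|w(k)\|\le2s$, vanishing unless $M$ divides $k$, keeps $\|x(k)\|\ge2$ for all $k$.*

**Proof.** **Part I:** Note that $h(y)\in[1,3/2]$ for $y\ge2$. Every state $(y,b,0)$ with $y\in[3,5]$ and $b\in[0,1]$ belongs to $\mathbb X_N$: the inputs $4-h(y)-b$ and $-1/2$ lead through $(4,0,0)$ to $(1/2,0,0)\in\mathbb X_{\rm f}$.

Let $\mathbb S=\{(y,s,s/(2\Gamma)):y\in[3,5]\}$, and consider an undisturbed closed-loop trajectory $z_i=(y_i,b_i,c_i)$ with $z_0\in\mathbb S$. By (21) and (22),

$$b_i=s(16\Gamma)^{-i},\qquad c_i=b_i/(2\Gamma),\qquad\|z_i\|_{\mathbb X}\le s/2+\Gamma\nu<s.$$

**Part II:** We show by induction that $y_i\in(3-s,5]$ for $i\le M$. Suppose this holds for some $i<M$. Then $y_{i+1}\in[1/2+b_i,5]$. Since $\|z_{i+1}\|_{\mathbb X}<s$, either $y_{i+1}>3-s$ or $y_{i+1}<5/8$.

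In the second case $h(y_i)<9/8$, which forces $y_i>15/4$. Part I then gives $\|z_i\|_{\mathbb X_N}\le c_i$. Because $\pi$ is static, (22) also applies with initial state $z_i$, and

$$b_i\le\|z_{i+1}\|_{\mathbb X}\le b_i/2+\Gamma\nu.$$

This is impossible, since $b_i>0$ and $b_i\ge16\Gamma\nu$.

**Part III:** A disturbance with entries in $[0,s]$, added in the $M$th step, returns $z_M$ to $\mathbb S$. The undisturbed successor of $(3,0,0)$ is $(y,0,0)$ with $y\in[1,9/2]$, and (22) forces $y>3-s$. A disturbance of the same kind at $k=0$ thus gives $x(1)\in\mathbb S$. Repeating the cycle proves the claim. □

On this plant, both $\pi_\nu$ and the controller of [9] with $\lambda=\nu^{-2}$ satisfy (22) with $\Gamma$ independent of $\nu$. For $0<\nu\le s/(16\Gamma)$, the largest admissible $M$ forces a cost of at least

$$4\left\lfloor\frac{\log(s/\nu)}{\log(16\Gamma)}\right\rfloor$$

per disturbance. The logarithm in (17) is therefore of optimal order. Taking $M=1$ shows that disturbances of order $\nu$ can prevent convergence, so no ISS gain can be uniform in $\nu$. For $\nu=0$, ISS is impossible.

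The example also explains why plain switching fails. Suppose a static feedback keeps the undisturbed successor of every point of $\mathbb X_N$ in $\mathbb X$, as the nominal MPC does. From $(3,0,0)$, the constant disturbance $w=(0,s,0)$ then keeps the state in $\mathbb X_N$ with $y\in[3,5]$, because every admissible input gives $y^+>1/2$. This holds for arbitrarily small $s>0$, whatever backup is used outside $\mathbb X_N$.

## 6 Conclusion

Relaxing the initial state constraint does not require incremental stability. With a cost-dependent weight and a backup feedback, a nominal MPC with standard terminal ingredients can be made ISS under hard input constraints exactly when the plant is input-to-state stabilizable. The nominal performance bound is retained without loss. Under quadratic bounds and Lipschitz conditions, the price of a small constraint tolerance is logarithmic, and this order is optimal in the worst case among static feedbacks satisfying (22). Less conservative constants and a numerical evaluation are left for future work.

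## Appendix A: Construction of the penalty

We prove Lemma 2 and the claims following Assumption 4.

**Part I (the radius).** Since $\alpha_\ell(\|\mathbf u_k^*(\bar x)\|)\le V_{\rm nom}(\bar x)\le\alpha_2(\|\bar x\|)$, we have $\mathbf u^*(\bar x)\to0$ as $\bar x\to0$. Predictions are continuous in $(x,\mathbf u)$ and vanish at $(0,0)$. Hence there is $r>0$ with $\mathbb B(2r)\subseteq\mathbb X_{\rm f}$ such that, for $x,\bar x\in\mathbb B(2r)$, the entire prediction from $x$ under $\mathbf u^*(\bar x)$ lies in $\mathbb X_{\rm f}$. For such points,

$$V_{\rm nom}(x)\le\mathcal J_N(x,\mathbf u^*(\bar x)),\qquad V_{\rm nom}(\bar x)=\mathcal J_N(\bar x,\mathbf u^*(\bar x)).\tag{A.1}$$

**Part II (the rescaling).** Let $t_0=\underline\alpha(r)$ and define

$$q(t)=\frac{\max\{\ell(x,u):W(x)\le t,\ u\in\mathbb U\}}{1-\rho},\qquad\eta(t)=\frac2{t_0}\int_0^t(1+q(2s))\,ds.$$

The function $q$ is finite and nondecreasing. Thus $\eta\in\mathcal K_\infty$ is convex, and $\eta(t)\ge q(t)$ for $t\ge t_0$. Convexity gives $\eta(\rho t)\le\rho\eta(t)$. Consequently $\eta\circ W$ satisfies Assumption 3 with the same $\rho$ and $\kappa$, and it satisfies (5a). Replace $W$ by this function.

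**Part III (the distance function).** Let $\mathbb X_N\subseteq\mathbb B(\bar r)$. By (A.1) and uniform continuity of $\mathcal J_N$ and $\ell$ on compact sets, some $\omega\in\mathcal K_\infty$ satisfies (5b) and (5c) in place of $\varphi$. Adding $(s/r)(1+\bar V+\overline\alpha(\bar r+s))$ to $\omega(s)$ also ensures (5d). These three inequalities persist for every $\varphi\ge\omega$.

Uniform continuity also gives $\chi\in\mathcal K_\infty$ with $2\|f(x,u)-f(\bar x,u)\|\le\chi(\Delta)$ for $\bar x\in\mathbb X_N$, $u\in\mathbb U$, and $\Delta\le r$. With $\chi^j$ the $j$-fold composition, set

$$t_j(s)=\min\{1,\omega(\chi^j(s))\},\qquad\varphi(s)=\omega(s)+\sum_{j\ge1}2^{-j}t_j(s).$$

The series converges uniformly, so $\varphi\in\mathcal K_\infty$. Let $L=2\max\{1,\omega(\chi(r))\}$. For $s\le r$ we have $\omega(\chi(s))\le(L/2)t_1(s)$, and therefore

$$\varphi(\chi(s))\le\frac L2t_1(s)+2\sum_{j\ge2}2^{-j}t_j(s)\le L\varphi(s).$$

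This proves (5e).

**Part IV (under Assumption 4).** The quantity $\sqrt{\mathcal J_N(x,\mathbf u)}$ is the Euclidean norm of the vector with entries $\|x_{\mathbf u}(k,x)\|_Q$, $\|\mathbf u_k\|_R$, and $\sqrt{V_{\rm f}(x_{\mathbf u}(N,x))}$. These entries are Lipschitz in $x\in\mathbb B(2r)$, uniformly in $\mathbf u$. By (A.1), $\sqrt{V_{\rm nom}}$ is Lipschitz on $\mathbb B(2r)$, and so is $V_{\rm nom}$.

Since $\ell(x,u)\le C\|x\|^2$ for $\|x\|\ge r$ and $u\in\mathbb U$, a constant multiple of $W$ satisfies (5a). For large $K$, the function $\varphi(s)=K(s+s^2)$ satisfies (5b)–(5d). If $L_f\ge1$ is a Lipschitz constant of $f(\cdot,u)$ on $\mathbb B(\bar r+r)$, then (5e) holds with $L=4L_f^2$. □

## Appendix B: Necessity of Assumption 3

Related converse theorems appear in [14]–[16]. We need a continuous Lyapunov function for a controller that may be discontinuous and have memory, so we give a direct proof. The decomposition into nested balls follows an idea from [17].

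**Lemma 5.** *Let Assumption 1 hold, and suppose a causal controller renders (1) ISS. Then Assumption 3 holds. If $\gamma$ is linear and $\beta(s,k)=c_0\tau^ks$ with $\tau\in(0,1)$, then Assumption 4b can also be met.*

**Proof.** **Part I:** For $j\in\mathbb Z$, let $\delta_j=\gamma^{-1}(2^{j-2})$ and $R_j=\beta(2^j,0)+2^j$. Choose $T_j\ge1$ with $\beta(2^j,T_j)\le2^{j-2}$. Define $\mathcal A_{j,0}=\mathbb B(2^{j-1})$ and, for $t\in\mathbb I_{[1,T_j]}$,

$$\mathcal A_{j,t}=\{x\in\mathbb B(R_j):f(x,u)+\mathbb B(\delta_j)\subseteq\mathcal A_{j,t-1}\text{ for some }u\in\mathbb U\}.$$

Run the given controller from $\mathbb B(2^j)$ with disturbances in $\mathbb B(\delta_j)$. All its trajectories stay in $\mathbb B(R_j)$ and lie in $\mathcal A_{j,0}$ at time $T_j$. The input at time $k$ does not depend on $w(k)$. Backward induction therefore places every state reachable at time $k\le T_j$ in $\mathcal A_{j,T_j-k}$. In particular, these sets are nonempty and $\mathbb B(2^j)\subseteq\mathcal A_{j,T_j}$.

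Enumerate the pairs $(j,t)$ with $1\le t\le T_j$ lexicographically by $i\in\mathbb Z$, writing $\mathcal A_i$ and $j(i)$. Since $\mathcal A_{j,0}\subseteq\mathcal A_{j-1,T_{j-1}}$, every $x\in\mathcal A_i$ admits an input with $f(x,u)+\mathbb B(\delta_{j(i)})\subseteq\mathcal A_{i-1}$. By uniform continuity, there is $\epsilon_i\in(0,R_{j(i)}]$ such that

$$\|x\|_{\mathcal A_i}<\epsilon_i\ \Longrightarrow\ f(x,u)+\mathbb B(\delta_{j(i)}/2)\subseteq\mathcal A_{i-1}\ \text{ for some }u\in\mathbb U.\tag{B.1}$$

**Part II:** Fix $\theta>1$. With division by zero giving $+\infty$, define

$$\psi_i(x)=\max\{0,1-\|x\|_{\mathcal A_i}/\epsilon_i\},\qquad W(x)=\inf_{i\in\mathbb Z}\frac{\theta^i}{\psi_i(x)}.$$

Let $i_j$ be the index of $(j,T_j)$. Then

$$W\le\theta^{i_j}\ \text{ on }\mathbb B(2^j),\qquad\psi_i(x)>0\ \Longrightarrow\ \|x\|\le2R_{j(i)}.\tag{B.2}$$

The first property shows that $W(0)=0$ and that $W$ is continuous at zero. Since $R_j\to0$ as $j\to-\infty$, the two properties together show that only finitely many indices matter near any $x\ne0$. There, $1/W$ is a positive maximum of finitely many continuous functions. The second property also shows that $W$ is radially unbounded. Thus $W$ is continuous and positive definite, and it admits bounds $\underline\alpha,\overline\alpha\in\mathcal K_\infty$.

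**Part III:** For $x\ne0$, choose a minimizing index $i$, put $j=j(i)$, and let $\kappa(x)$ be an input from (B.1). If $\|w\|\le\delta_j/2$, then $x^+\in\mathcal A_{i-1}$, so

$$W(x^+)\le\theta^{i-1}\le W(x)/\theta.$$

Otherwise, $2^j=4\gamma(\delta_j)\le4\gamma(2\|w\|)$ and $\|x^+\|\le R_j+\|w\|$. Hence $W(x^+)\le\sigma_W(\|w\|)$ with

$$\sigma_W(s)=\overline\alpha\big(s+\beta(4\gamma(2s),0)+4\gamma(2s)\big).$$

This bound also holds at $x=0$ with $\kappa(0)=0$. Thus (4) holds with $\rho=1/\theta$.

**Part IV:** In the exponential case, take $T_j=T$ constant, $i=(j-1)T+t$, and $\theta=4^{1/T}$. Then $4^{j(i)-1}\le\theta^i\le4^{j(i)}$, and $R_j$ is a constant multiple of $2^j$. By (B.2), $W$ has quadratic lower and upper bounds. The resulting $\sigma_W$ is quadratic as well. □

## Appendix C: Incorporating one scalar of memory

Theorem 4 concerns static feedback. The obstruction disappears if the controller stores a fading estimate of past disturbances, similar to the estimates in [18]. Since $w(k)$ can be computed from (1) at time $k+1$, we may define

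$$\zeta(0)=\sigma(\|x_0\|_{\mathbb X_N}),\qquad\zeta(k+1)=\max\{\rho\zeta(k),\sigma(\|w(k)\|)\}.$$

At time $k$, apply the input of a candidate that minimizes $J+d$ subject to $d\le\zeta(k)$.

**Theorem 5.** *Let Assumptions 1–3 hold. This controller is always feasible, renders (1) ISS, and satisfies (13) with $\nu=0$. For $x_0\in\mathbb X_N$, it satisfies*

$$S_T\le V_{\rm nom}(x_0)+\sum_{k=0}^{T-1}\sigma(\|w(k)\|),$$

*and it coincides with the nominal MPC if also $w\equiv0$.*

**Proof.** A nearest point of $\mathbb X_N$ gives a feasible plan at time zero. Whenever the problem is feasible, its minimum $U(k)$ is attained, by compactness in the variables $(\bar x,\mathbf u)$. Minimizers are undominated, so Lemma 4 gives recursive feasibility, $U(k)\ge\ell(x(k),u(k))$, and

$$U(k+1)\le U(k)-\ell(x(k),u(k))+\sigma(\|w(k)\|).$$

For $x_0\in\mathbb X_N$ we have $U(0)=V_{\rm nom}(x_0)$, and summation gives the performance bound. If also $w\equiv0$, then $\zeta\equiv0$, which forces $\bar x=x$.

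By Lemma 3 and (15), the minimizer satisfies $\|x\|_{\mathbb X_N}\le\xi(d)\le\xi(\zeta)$. This proves (13) with $\nu=0$.

Finally, $U\le\alpha_2(\|x\|)$ on $\mathbb X_N$, and $U\le\bar V+\zeta$ everywhere. Thus $Y=U+\zeta$ satisfies

$$\alpha_\ell(\|x\|)+\zeta\le Y\le\alpha_2(\|x\|)+\bar V\|x\|/r+2\zeta,$$

$$Y^+\le Y-\alpha_\ell(\|x\|)-(1-\rho)\zeta+2\sigma(\|w\|).$$

It is therefore an ISS Lyapunov function for $(x,\zeta)$ on the invariant set where the problem is feasible. Since $\zeta(0)\le\sigma(\|x_0\|)$, the estimate of Definition 1 follows. □
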